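# How Wide Must a KerGNN Be? A Logarithmic Threshold for Random Walk Graph Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel graph neural networks (KerGNNs) update a node by comparing the subgraph around it with trainable graph filters through a random walk kernel. Message passing networks are known to reach their full expressive power with one real number per node. We ask how many numbers per node a KerGNN needs. For subgraphs with at most $N$ nodes and walks of length up to $P\ge 2\log_2N$, the answer is $(1+o(1))\log_2N$. A generic linear map into $\lceil\log_2N\rceil+1$ dimensions preserves every distinction that the kernel can make, whatever the number of labels and the walk length. Conversely, width at most $\log_2N-\log_2\log_2N-2$ loses distinctions that no depth, number of filters or nonlinearity can recover. For long walks, only the nullity of the adjacency matrices matters, and two dimensions suffice when they are nonsingular. The upper bounds come from a sharp inequality: a nonzero weighted automaton that vanishes on every hyperplane of its $n$-dimensional letter space has at least $2^n$ states.

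---

Feng et al. (2022) introduced KerGNNs as a graph analogue of convolutional networks. Each layer holds small trainable graphs, called graph filters. The response of a node to a filter is the random walk kernel between that filter and the subgraph around the node. These responses become the node attributes of the next layer, and an optional linear map sets the dimension of the input attributes. The attribute dimension, which we call the *width*, is chosen by grid search.

There are good reasons to expect that width one is enough in principle. It is enough for message passing neural networks (MPNNs) (Amir et al. 2023; Bravo, Kozachinskiy, and Rojas 2024). Moreover, Lemma 2 of Feng et al. encodes the whole feature vector of a subgraph in a single number.

However, the next layer does not read that number directly. It multiplies attributes along walks, and scalars commute. With width one, a layer can tell which attributes occur on a walk but not in which order. More generally, width $r$ erases every pattern that is antisymmetric in $r+1$ positions. The elementary remedies are one dimension per position of the walk, or one per distinct label in the subgraphs being compared. Both can be linear in the subgraph size $N$.

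In this paper we show that the necessary width is logarithmic in $N$, and we determine the leading constant. All logarithms are to base two. **Our main contributions** are the following.

1. We prove that a generic projection of the attributes to $\lceil\log N\rceil+1$ dimensions preserves all distinctions made by the random walk kernel. It follows that KerGNNs of this width are as expressive as KerGNNs of any width.
2. We prove that, for long walks, $N$ can be replaced by the nullity of the adjacency matrices, at the cost of an additive constant.
3. We construct graphs showing that width $\log N-\log\log N-2$ is insufficient at every depth. The same lower bound holds for the number of nodes in a filter.
4. We isolate the sharp inequality behind the upper bounds. It also shows that $\lfloor2\log N\rfloor+1$ generic linear combinations separate the closed conjugation orbits of two tuples of $N\times N$ matrices.

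## Related Work

### Width of GNNs

Morris et al. (2019) simulated the Weisfeiler–Leman test with MPNNs whose width is linear in the number of nodes. Aamand et al. (2022) reduced the width to a logarithm using randomization. Amir et al. (2023) reduced it to one, and Bravo, Kozachinskiy, and Rojas (2024) gave a short proof through linear independence over $\mathbb Q$. We borrow that device for the readout. These arguments concern sums of attributes, and they do not apply to ordered products along walks. Our lower bound shows that their conclusion fails for such products, even with exact real arithmetic.

### Graph Kernels inside GNNs

Random walk kernels (Gärtner, Flach, and Wrobel 2003) were built into neural networks by Lei et al. (2017), Chen, Jacob, and Mairal (2020), and Nikolentzos and Vazirgiannis (2020). Feng et al. (2022) and Cosmo et al. (2021) apply trainable filters to local subgraphs. Kriege (2022) compared walk features with the Weisfeiler–Leman test. Lee, Zhao, and Akoglu (2024) observed that the fast formula used in KerGNNs compares only the endpoints of walks, and studied kernels that match every node. We know of no earlier bound on the necessary width beyond the elementary ones above.

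### Noncommutative Polynomials

Walk features are computed by weighted automata (Berstel and Reutenauer 2011). Nisan (1991) showed that the noncommutative determinant needs $2^n$ states. Our inequality gives the same bound for every series that needs $n$ independent letter directions, whatever its degree. Rank concentration (Agrawal, Saha, and Saxena 2013; Forbes, Saptharishi, and Shpilka 2014) is a related logarithmic phenomenon. It bounds the number of positions that must be varied after a shift, whereas we must use one subspace at all positions. Hitting sets for noncommutative branching programs, such as those of Bhardwaj et al. (2026), substitute matrices of polynomial dimension for the letters. We substitute linear forms in logarithmically many letters.

## Background: Random Walk Kernels

Input graphs are finite, simple and undirected, with attributes $a(v)\in\mathbb R^d$. Discrete labels are identified with one-hot vectors.

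**Definition 1** (Walk features). *For $p\ge0$, let*
$$\Phi_p(G)=\sum_{(v_0,\dots,v_p)}a(v_0)\otimes\cdots\otimes a(v_p),$$
*where the sum is over the walks of length $p$ in $G$. A graph filter $H=(B,W)$ has a real adjacency matrix $B$ and an attribute matrix $W$, with one row per node. Its features $\Phi_p(H)$ are defined in the same way, with each walk weighted by the product of its entries of $B$.*

For fixed $\lambda_p>0$, the $P$-step random walk kernel is
$$K(G,H)=\sum_{p=0}^P\lambda_p\,\langle\Phi_p(G),\Phi_p(H)\rangle .$$
This is the kernel that Feng et al. define by recursion on the base kernel. We return to their endpoint formula later.

Let $A$ be the adjacency matrix of $G$, and let $D(x)$ be the diagonal matrix with entries $\langle a(v),x\rangle$. As a multilinear form,
$$\Phi_p(G)(x_0,\dots,x_p)=\mathbf 1^\top D(x_0)\,A\,D(x_1)\cdots A\,D(x_p)\,\mathbf 1. \tag{1}$$
For $L\in\mathbb R^{r\times d}$, let $LG$ be the graph $G$ with attributes $La(v)$. The entries of $\Phi_p(LG)$ are the values of (1) on rows of $L$. Thus projecting the attributes amounts to restricting (1) to the row space of $L$.

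**Lemma 1.** *If $\Phi_p(G)\ne\Phi_p(G')$ for some $p\le P$, then $K(G,H)\ne K(G',H)$ for almost every undirected filter $H$ with $P+1$ nodes.*

**Definition 2** (KerGNN and width). *Let the nodes carry labels from a finite alphabet, and let $G_v$ be the subgraph induced by $v$ and its neighbors. A KerGNN computes $\phi_0(v)=u_0(\mathrm{label}(v))\in\mathbb R^{d_0}$ and*
$$\phi_l(v)=u_l\Big(\phi_{l-1}(v),\,K(G_v,H^{(l)}_1),\dots,K(G_v,H^{(l)}_{m_l})\Big)\in\mathbb R^{d_l},$$
*where $G_v$ carries the attributes $\phi_{l-1}$ and the $u_l$ are arbitrary functions. The readout concatenates the sums $\sum_v\phi_l(v)$. The width is $\max_l d_l$.*

Allowing an update function follows the subgraph-based aggregation scheme of Feng et al. Their basic layer is the case in which $u_l$ returns the $m_l$ kernel values.

## The Width of KerGNNs

We first state the algebraic inequality and apply it to a single projection. We then treat multiple layers and give the lower bound. Finally, we relate the results to other GNNs and to matrix invariants. All proofs are in the Appendix.

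### Splitting a Linear System

**Definition 3** (System). *A system over $\mathbb F=\mathbb R$ or $\mathbb C$ consists of finite-dimensional spaces $X$ (letters) and $E$ (states), a linear map $M:X\to\mathrm{End}(E)$, and an operator $T\in\mathrm{End}(E)$.*

*A word over a subspace $Y\subseteq X$ is a possibly empty product $w$ of factors $T$ and $M(y)$ with $y\in Y$. Its degree is the number of factors $M(y)$. Its value for a pair $(u,\ell)\in E\times E^*$ is $\ell(wu)$.*

*The pair is **live** on $Y$ if some word over $Y$ has nonzero value. It is **critical** on $Y$ if it is live on $Y$ and on no proper subspace of $Y$.*

**Lemma 2** (Splitting). *Suppose that some pair is critical on $X$, and let $n=\dim X$. For each $0\le j\le n$ there are a subspace $Y$ of dimension $n-j$ and a chain*
$$0=E_0\subset E_1\subset\dots\subset E_{2^j}=E$$
*of subspaces invariant under $T$ and $M(Y)$, such that every quotient $E_i/E_{i-1}$, with the induced operators, carries a pair critical on $Y$. In particular, $\dim E\ge2^n$.*

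The bound is attained by the exterior algebra $E=\bigwedge X$, with $M(x)$ the wedge product by $x$, $T=0$, $u=1$, and $\ell$ the top coefficient.

The idea of the proof is to shorten the words with nonzero value as far as criticality allows. Removing one more letter from either end then produces a pair that is live on a generic hyperplane. One of the two new pairs lives on an invariant subspace and the other on its quotient, so they use disjoint states.

A KerGNN sees only walks up to a fixed length, so we also need to control the degree.

**Lemma 3.** *Let $T=0$, and let $k$ be the least degree of a word with nonzero value for $(u,\ell)$. Then $k<\dim E$, and some word of degree $k$ over a subspace of dimension at most $\log\dim E$ has nonzero value.*

### Projecting Node Attributes

Let $G,G'$ have attributes in $\mathbb R^d$ and adjacency matrices $A_G,A_{G'}$. Put
$$\rho=\operatorname{rank}A_G+\operatorname{rank}A_{G'},\qquad \nu=\dim\ker A_G+\dim\ker A_{G'}.$$

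**Theorem 1.** *Suppose that $p$ is the least length with $\Phi_p(G)\ne\Phi_p(G')$. Then $p\le\rho$. If $r\ge\lfloor\log(\rho+2)\rfloor$, then*
$$\Phi_p(LG)\ne\Phi_p(LG')\qquad\text{for almost every }L\in\mathbb R^{r\times d}.$$
*In particular, $r=\lceil\log N\rceil+1$ suffices for graphs with at most $N\ge2$ nodes.*

The bound depends on neither $d$ nor $p$, and the projection does not delay the first difference. Since there are countably many labelled graphs, almost every $L$ works for all pairs with at most $N$ nodes at once.

If longer walks are allowed, the rank can be replaced by the nullity.

**Theorem 2.** *Suppose that some $x\in\mathbb R^d$ has $\langle a(v),x\rangle>0$ at every node of $G$ and $G'$, as holds for one-hot labels. Suppose also that $\Phi_p(G)\ne\Phi_p(G')$ for some $p$. Let*
$$r\ge2\quad\text{if }\nu=0,\qquad\qquad r\ge\lfloor\log\nu\rfloor+4\quad\text{if }\nu\ge1.$$
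*Then for almost every $L\in\mathbb R^{r\times d}$ there is a $q\le\rho$ with $\Phi_q(LG)\ne\Phi_q(LG')$.*

Hence a pair of labelled graphs can need large width at all walk lengths only if both $\rho$ and $\nu$ are exponential in that width.

### Multiple-layer Models

Call a KerGNN *fully expressive* on a class of graphs if it separates every pair of nodes, and every pair of graphs, that some KerGNN of the same depth and walk length separates.

**Theorem 3.** *Fix a finite alphabet, a depth, a walk length $P$ and $N\ge2$. On the class of graphs whose subgraphs $G_v$ have at most $N$ nodes, there is a fully expressive KerGNN of width*
$$\min\{P+1,\ \lceil\log N\rceil+1\}.$$
*It uses one filter with $P+1$ nodes per layer. If $P\ge2N$, width $2$ suffices on the subclass where every $G_v$ has a nonsingular adjacency matrix. Width $\lfloor\log\nu_0\rfloor+5$ then suffices on the subclass where every $G_v$ has nullity at most $\nu_0$, for $\nu_0\ge1$.*

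The update functions are prescribed at finitely many points, so they can be multilayer perceptrons. The proof applies unchanged to $j$-hop subgraphs with at most $N$ nodes.

### A Matching Lower Bound

We hide a sign that can be read only by using $m$ independent directions. The construction is in the spirit of the twisted pairs of Cai, Fürer, and Immerman (1992), but it uses a Clifford algebra.

Fix $m\ge2$. Let $\mathrm{Cl}_m$ be the real algebra generated by anticommuting elements $\gamma_1,\dots,\gamma_m$ with $\gamma_i^2=1$. It has a basis of increasing products $\gamma_I$, for $I\subseteq\{1,\dots,m\}$. Let $\Gamma=\{\pm\gamma_I\}$, a group of order $2^{m+1}$, and put $\omega=\gamma_1\cdots\gamma_m$.

**Definition 4** (Clifford gadget). *The graph $F$ has a branch node with label $0$ for each $g\in\Gamma$. For each $i$ and each unordered pair $\{g,g\gamma_i\}$, it has a middle node with label $i$ joined to $g$ and $g\gamma_i$.*

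*The graph $F^\pm$ is obtained by relabelling the identity $1\in\Gamma$ as $s$ and the node $\pm\omega$ as $t$. The graph $C^\pm$ is obtained from $F^\pm$ by adding an apex with label $*$ joined to all other nodes.*

**Lemma 4.** *With one-hot labels, $\Phi_{2m}(F^+)\ne\Phi_{2m}(F^-)$ and $\Phi_{2m}(C^+)\ne\Phi_{2m}(C^-)$. If the labels are replaced by arbitrary vectors in $\mathbb R^{m-1}$, then $\Phi_p(F^+)=\Phi_p(F^-)$ and $\Phi_p(C^+)=\Phi_p(C^-)$ for every $p$.*

The graphs $F^\pm$ are bipartite with a side of size $2^{m+1}$, so $\rho\le2^{m+3}$ for this pair. Therefore the rank bound in Theorem 1 is optimal up to an additive $3$.

A deep network could still escape Lemma 4 by first refining the labels. We prevent this by gluing copies of the gadget so that all nodes with the same label have the same surroundings.

**Theorem 4.** *For every $r\ge1$ there are labelled graphs $\mathcal G^+$ and $\mathcal G^-$, whose 1-hop subgraphs have at most $(r+2)2^{r+2}$ nodes, such that:*

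*a) a one-layer KerGNN with any $P\ge2r+2$ separates them;*

*b) no KerGNN in which every filter has an attribute matrix of rank at most $r$ separates them, whatever its depth, walk length, number of filters and update functions.*

Part b) covers all networks of width at most $r$. It also covers networks of any width whose filters have at most $r$ nodes.

Let $w(N,P)$ be the least positive width that admits fully expressive KerGNNs, for all finite alphabets and depths, on graphs whose 1-hop subgraphs have at most $N$ nodes.

**Corollary 1.** *For $N\ge2$ and $P\ge1$, we have $w(N,P)=\Theta(\min\{P,\log N\})$. If $P\ge2\log N$, then*
$$\log N-\log\log N-2\ <\ w(N,P)\ \le\ \lceil\log N\rceil+1 .$$

### Connections to Existing GNNs

For fast computation, Feng et al. use the formula $\mathbf s^\top A_\times^p\mathbf s$. For undirected filters it equals $\langle Z^\top A^pZ,\,W^\top B^pW\rangle$, where $Z$ is the attribute matrix of the input graph (Lee, Zhao, and Akoglu 2024). This formula reads only the two endpoints of each walk. Its features $Z^\top A^pZ$ are symmetric matrices, and a nonzero symmetric matrix has a nonzero quadratic form. So one generic coordinate preserves every distinction, as it does for MPNNs. The logarithmic width is therefore the cost of reading the interior of walks, which the defining kernel does.

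The results also bear on hyper-parameters. Feng et al. search over subgraphs with at most $30$ nodes and hidden dimensions of at least $8$. Since $\lfloor\log 62\rfloor=5$, Theorem 1 shows that a generic input projection in this range loses no distinction between two subgraphs. They also report that small filters perform poorly on larger subgraphs. Theorem 4 proves a worst-case form of this for the defining kernel.

### Connections to Matrix Invariants

Two $d$-tuples of complex $N\times N$ matrices have disjoint orbit closures under simultaneous conjugation exactly when the traces of some word in them differ (Artin 1969; Procesi 1976). Weyl's polarization theorem reduces questions about such invariants to $N^2$ linear combinations of the matrices (Weyl 1939; see also Draisma, Kemper, and Wehlau 2008). One combination is not enough in general (Losik, Michor, and Popov 2006). Lemma 3 shows that logarithmically many suffice for separation.

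**Corollary 2.** *Suppose that $(M_1,\dots,M_d)$ and $(M'_1,\dots,M'_d)$ have disjoint orbit closures, and let $r=\lfloor2\log N\rfloor+1$. For almost every $L\in\mathbb C^{r\times d}$, the $r$-tuples $\big(\sum_jL_{ij}M_j\big)_i$ and $\big(\sum_jL_{ij}M'_j\big)_i$ also have disjoint orbit closures. When $N$ is a power of two, no smaller $r$ works for all tuples.*

## Conclusion

We have shown that the width needed by KerGNNs is $(1+o(1))\log N$ once walks have logarithmic length, in contrast with width one for MPNNs. Depth cannot replace width, and for long walks the need for width comes from singular adjacency matrices.

Our results concern exact distinguishability and say nothing about margins or training. An additive gap of $\log\log N+O(1)$ remains in Corollary 1. For the number of nodes in a filter we have proved a logarithmic lower bound, but not a matching upper bound.

# Appendix

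## A. Proofs of the Upper Bounds

Throughout, write $\Delta_p=\Phi_p(G)-\Phi_p(G')$. In this part, $A$ and $D(x)$ refer to the disjoint union of $G$ and $G'$. Let $\eta$ be the vector equal to $1$ on $G$ and $-1$ on $G'$. By (1),
$$\Delta_p(x_0,\dots,x_p)=\eta^\top D(x_0)\,A\,D(x_1)\cdots A\,D(x_p)\,\mathbf 1. \tag{2}$$

We repeatedly use the following observation. Suppose that $\Delta_p$ is nonzero on some subspace of dimension at most $r$. Then some entry of $\Phi_p(LG)-\Phi_p(LG')$ is a nonzero polynomial in $L\in\mathbb R^{r\times d}$, so it is nonzero for almost every $L$.

### Proof of Lemma 1

The difference $K(G,H)-K(G',H)$ is a polynomial in the entries of $H$. It suffices to show that this polynomial is nonzero.

Choose $x_0,\dots,x_p$ with $\Delta_p(x_0,\dots,x_p)\ne0$. Let $H$ be a path with attributes $t_0x_0,\dots,t_px_p$ and unit edge weights, padded with isolated nodes whose attributes are zero. Only walks that visit every node of the path exactly once contribute to the coefficient of $t_0\cdots t_p$. These are the traversals of the path from one end to the other.

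Since $G$ and $G'$ are undirected, $\Delta_p$ is invariant under reversing its arguments. The coefficient is therefore $2\lambda_p\Delta_p(x_0,\dots,x_p)$ if $p\ge1$, and $\lambda_0\Delta_0(x_0)$ if $p=0$. In both cases it is nonzero. ∎

### Proof of Lemma 2

We first note a fact about hyperplanes. Let $\dim X=n\ge1$, and take finitely many pairs, possibly in different systems on $X$, each live on some proper subspace. Then they are all live on one common hyperplane.

Indeed, by multilinearity, each pair has a word in $T,M(y_1),\dots,M(y_{n-1})$ whose value is a nonzero polynomial in $(y_1,\dots,y_{n-1})\in X^{n-1}$. The field is infinite, so some linearly independent tuple avoids the zeros of all these polynomials.

**One splitting step.** Suppose that a system carries a pair critical on $X$, with $n\ge1$. Define the *order* of a pair that is live on $X$ as the least degree of a word with nonzero value. Among all pairs in $E\times E^*$ that are critical on $X$, choose $(u,\ell)$ of minimum order $k$. This pair is not live on the zero subspace, so $k\ge1$.

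Take a word $w$ of degree $k$ with $\ell(wu)\ne0$. Write it in two ways, exposing its first and its last letter:
$$w=T^aM(y)\,w'=w''\,M(z)T^b .$$
Put
$$\ell_1=\ell\circ T^aM(y),\qquad u_1=M(z)T^bu .$$
The pairs $(u,\ell_1)$ and $(u_1,\ell)$ are live on $X$ and have order less than $k$. By the choice of $k$, neither is critical on $X$. So each is live on a proper subspace. Let $Y$ be any hyperplane on which both are live.

Neither pair is live on a proper subspace $Y'$ of $Y$. To see this, note that a value of $(u,\ell_1)$ on a word over $Y'$ is a value of $(u,\ell)$ on a word over $Y'+\mathbb Fy$. This subspace has dimension at most $n-1$, so the value is zero. The same argument with $Y'+\mathbb Fz$ applies to $(u_1,\ell)$. Hence both pairs are critical on $Y$.

Let $E'$ be the span of the vectors $vu$, where $v$ ranges over the words over $Y$. It contains $u$ and is invariant under $T$ and $M(Y)$. Since $(u,\ell)$ is not live on $Y$, the functional $\ell$ vanishes on $E'$ and descends to $E/E'$. Therefore:

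- $(u,\ \ell_1|_{E'})$ is a pair on $E'$ that is critical on $Y$;
- $(u_1+E',\ \ell)$ is a pair on $E/E'$ that is critical on $Y$.

**Iteration.** The case $j=0$ is the hypothesis. Given the chain for some $j<n$, apply the splitting step to all $2^j$ quotients. By the fact about hyperplanes, one hyperplane of the current letter space serves for all of them. Taking preimages of the new invariant subspaces gives the chain for $j+1$.

A space carrying a live pair is nonzero. Taking $j=n$ gives $\dim E\ge2^n$. ∎

### Proof of Lemma 3

Let $U_j$ be the span of the vectors $wu$ with $w$ of degree at most $j$, and put $U_{-1}=0$. Then $M(x)U_j\subseteq U_{j+1}$. The functional $\ell$ vanishes on $U_{k-1}$ but not on $U_k$. If two consecutive spaces in this chain were equal, all later ones would equal them. So $U_{-1}\subsetneq U_0\subsetneq\dots\subsetneq U_k$, and $k<\dim E$.

Define a system with $T=0$ on
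$$\bar E=\bigoplus_{j=0}^kU_j/U_{j-1},\qquad\dim\bar E\le\dim E .$$
Here $\bar M(x)$ is the induced map from summand $j$ to summand $j+1$ for $j<k$, and it is zero on summand $k$. Let $\bar u$ be $u$ in summand $0$. Let $\bar\ell$ be induced by $\ell$ on summand $k$ and zero on the other summands. Words of degree $k$ keep their values, and all other words have value zero.

Choose a subspace $Y$ of least dimension on which $(\bar u,\bar\ell)$ is live. The pair is critical on $Y$. Lemma 2, applied with letter space $Y$, gives $2^{\dim Y}\le\dim\bar E\le\dim E$. ∎

### Proof of Theorem 1

Let $X=\mathbb R^d$ and $E=\mathbb R\oplus\operatorname{range}(A)\oplus\mathbb R$, so that $\dim E=\rho+2$. Put $T=0$ and
$$M(x)(\alpha,\xi,\beta)=\big(0,\ AD(x)(\alpha\mathbf 1+\xi),\ \eta^\top D(x)(\alpha\mathbf 1+\xi)\big).$$
Let $u=(1,0,0)$, and let $\ell$ be the last coordinate. Then $\ell(u)=0$, and by (2),
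$$\ell\big(M(x_0)\cdots M(x_q)u\big)=\Delta_q(x_0,\dots,x_q)\qquad(q\ge0).$$

The least degree with a nonzero value is $p+1$. By Lemma 3, $p+1<\rho+2$, and $\Delta_p$ is nonzero on a subspace of dimension at most $\lfloor\log(\rho+2)\rfloor$. This proves the first two claims.

For the last claim, $\rho+2\le2N+2<4N\le2^{\lceil\log N\rceil+2}$ when $N\ge2$. ∎

### Proof of Theorem 2

It suffices to find a subspace of dimension at most $r$ on which some $\Delta_q$ is nonzero. Almost every $L$ then gives a difference at some length. The first such length is at most $\rho$, by Theorem 1 applied to $LG$ and $LG'$.

The vectors $x$ for which $D(x)$ has a positive diagonal form a nonempty open set. So we can choose $x_0,\dots,x_p$ with $\Delta_p(x_0,\dots,x_p)\ne0$ and $D(x_0)$ positive. If $p\le1$, their span suffices. Assume $p\ge2$, and put
$$S=D(x_0)^{1/2},\qquad T=SAS,\qquad C(x)=D(x_0)^{-1}D(x).$$
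The matrices $C(x)$ are diagonal, and $C(x_0)=I$. The matrix $T$ is symmetric with nullity $\nu$. Equation (2) becomes
$$\Delta_q(y_0,\dots,y_q)=(S\eta)^\top C(y_0)\,T\,C(y_1)\cdots T\,C(y_q)\,S\mathbf 1. \tag{3}$$

Let $Q$ be the orthogonal projection onto the range of $T$. It is a polynomial in $T$ with no constant term.

Consider any product $R$ of factors $T$, $Q$ and $C(y)$, with $y$ in a subspace $Y$, in which no two factors $C(\cdot)$ are adjacent. Expand each $Q$ as a polynomial in $T$. Then insert $C(x_0)=I$ between consecutive factors $T$, and at the ends where needed. By (3), we obtain:

$(\ast)$ *The number $(S\eta)^\top R\,S\mathbf 1$ is a linear combination of values of the forms $\Delta_q$ on $Y+\mathbb Rx_0$.*

**The case $\nu=0$.** Choose $y$ so that $C(y)$ has different entries at any two nodes where some $C(x)$ does. Every $C(x)$ is then a polynomial in $C(y)$. Substitute these polynomials into (3) for the nonzero value $\Delta_p(x_0,\dots,x_p)$. Since $Q=I$, we may insert $Q$ between adjacent factors $C(y)$. By $(\ast)$, some $\Delta_q$ is nonzero on the span of $x_0$ and $y$.

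**The case $\nu\ge1$.** Consider the system with operator $T$ and $M(x)=QC(x)Q$, and the pair
$$u=T\,C(x_p)\,S\mathbf 1,\qquad\ell=(S\eta)^\top T .$$
Since $QT=TQ=T$, the word $M(x_1)\,T\,M(x_2)\cdots T\,M(x_{p-1})$ has value $\Delta_p(x_0,\dots,x_p)\ne0$. Choose a subspace $Y$ of least dimension $n$ on which the pair is live. By $(\ast)$, some $\Delta_q$ is nonzero on $Y+\mathbb Rx_0+\mathbb Rx_p$.

It remains to show that $n\le\log\nu+2$. We may assume $n\ge2$. Apply Lemma 2 to the letter space $Y$ with $j=n-2$. We obtain a plane spanned by vectors $y$ and $z$, and a chain with $2^{n-2}$ quotients, each carrying a pair critical on that plane.

The operators $T$, $M(y)$ and $M(z)$ are symmetric. Taking orthogonal complements along the chain therefore splits the state space into $2^{n-2}$ invariant orthogonal summands. Each summand is isomorphic to the corresponding quotient, with its operators.

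On no summand do $M(y)$ and $M(z)$ commute. If they did, they would be simultaneously diagonalizable there, and both would be polynomials in $M(y+\tau z)$ for a suitable $\tau\in\mathbb R$. The critical pair would then be live on the line spanned by $y+\tau z$, a contradiction.

The commutator is skew-symmetric, so it has rank at least two on each summand. Hence
$$\operatorname{rank}[M(y),M(z)]\ge2^{n-1}.$$
On the other hand, $C(y)$ and $C(z)$ commute, which gives
$$[M(y),M(z)]=QC(z)(I-Q)C(y)Q-QC(y)(I-Q)C(z)Q .$$
Since $I-Q$ has rank $\nu$, the commutator has rank at most $2\nu$. Thus $2^{n-2}\le\nu$, as required. ∎

### Proof of Theorem 3

Define colors recursively. Let $c_0(v)$ be the label of $v$. Let $c_{l+1}(v)$ consist of $c_l(v)$ together with the number of walks in $G_v$ carrying each sequence of $c_l$-colors, for all lengths at most $P$. On the given class, finitely many colors occur at each level.

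By induction, $\phi_l(v)$ is a function of $c_l(v)$ in every KerGNN. It therefore suffices to construct a network in which $\phi_l(v)$ determines $c_l(v)$, and $\sum_v\phi_l(v)$ determines the multiset of the colors $c_l(v)$.

Let $r$ be the stated width. For each $l$, choose a matrix $L_l$ with $r$ rows and one column per color of level $l$, satisfying two conditions.

1. Its columns are linearly independent over $\mathbb Q$.
2. Whenever two $c_l$-colored subgraphs from the class have different walk features at some length at most $P$, so do their images under $L_l$.

Almost every matrix satisfies the first condition. The second concerns finitely many pairs up to isomorphism, and it also holds for almost every matrix. For $r=\lceil\log N\rceil+1$, this follows from Theorem 1. For $r=P+1$, it holds because $\Delta_p$ has at most $P+1$ arguments. For the subclasses, it follows from Theorem 2, since $\rho\le2N\le P$ and $\nu=0$ or $\nu\le2\nu_0$.

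We arrange that $\phi_l(v)$ is the column of $L_l$ indexed by $c_l(v)$. For $l=0$, this defines $u_0$. Suppose it holds at level $l$. By the second condition and Lemma 1, one filter $H$ with $P+1$ nodes separates all the pairs in that condition. Then $(\phi_l(v),K(G_v,H))$ determines $c_{l+1}(v)$. Let $u_{l+1}$ send this pair to the corresponding column of $L_{l+1}$.

By the first condition, the columns are distinct and their sums determine multisets. ∎

## B. Proofs of the Lower Bounds

For $y\in\mathbb R^m$, write $\gamma(y)=\sum_iy_i\gamma_i$. We use the following fact, which also holds over $\mathbb C$.

$(\dagger)$ *If $Y$ is a proper subspace of $\mathbb R^m$, every element of the unital algebra generated by $\gamma(Y)$ has coefficient zero at $\omega$.*

Indeed, $\gamma(y)\gamma(z)+\gamma(z)\gamma(y)$ is a scalar for all $y,z$. So this algebra is spanned by products of distinct elements $\gamma(y)$, with $y$ from a basis of $Y$. Such a product has fewer than $m$ factors and involves only $\gamma_I$ with $|I|<m$.

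### Proof of Lemma 4

A walk that leaves a branch node $g$ through its middle neighbor of label $i$ next arrives at $g$ or at $g\gamma_i$.

**One-hot labels.** Consider the label sequence $s,1,0,2,0,\dots,0,m,t$, which describes walks of length $2m$. Such a walk starts at the identity and ends at an increasing product $+\gamma_I$. It never ends at $-\omega$. It ends at $\omega$ only if it crosses at every middle node, and that walk has the required labels. So the sequence occurs once in $F^+$ and $C^+$, and never in $F^-$ or $C^-$.

**Attributes in $\mathbb R^{m-1}$.** Fix arguments $x_0,\dots,x_p$ in (1). Let $\theta_k(b)$ be the inner product of $x_k$ with the attribute of label $b$. The vectors $(\theta_k(1),\dots,\theta_k(m))$ are images of the $x_k$ under one linear map $\mathbb R^{m-1}\to\mathbb R^m$. Hence they all lie in one proper subspace $Y$.

Let $A$ now be the adjacency matrix of $F$, and let $D_k^\circ$ be the diagonal matrix of the weights $\theta_k$ for the labelling of $F$. Write $e_g$ for the coordinate vector of the branch node $g$. For $F^\pm$,
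$$D(x_k)=D_k^\circ+\big(\theta_k(s)-\theta_k(0)\big)\,e_1e_1^\top+\big(\theta_k(t)-\theta_k(0)\big)\,e_{\pm\omega}e_{\pm\omega}^\top .$$
Expand (1) accordingly. Up to a scalar independent of the sign, each term is a product of factors $\xi^\top R\,\xi'$. Here $\xi,\xi'\in\{\mathbf 1,e_1,e_{\pm\omega}\}$, and $R$ is a product of the matrices $A$ and $D_k^\circ$. We show that no factor depends on the sign.

Left multiplication by $-1$ is a label-preserving automorphism of $F$. It fixes $\mathbf 1$ and exchanges $e_\omega$ with $e_{-\omega}$. This handles every factor except those involving both $e_1$ and $e_{\pm\omega}$.

After transposing if necessary, such a factor has the form
$$e_1^\top A\,D^\circ_{k_1}A\cdots D^\circ_{k_h}A\,e_{\pm\omega}.$$
It is zero if the number of factors $A$ is odd, because $F$ is bipartite. Suppose that this number is $2q$. The interior branch nodes contribute a product of weights $\theta_k(0)$ that does not depend on the walk. Apart from this scalar, the factor is the coefficient of $[\pm\omega]$ in the element
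$$\prod_{j=1}^q\ \sum_{i=1}^m y^{(j)}_i\big([1]+[\gamma_i]\big)$$
of the group algebra $\mathbb R[\Gamma]$, for certain $y^{(1)},\dots,y^{(q)}\in Y$.

Apply the algebra homomorphism $\mathbb R[\Gamma]\to\mathrm{Cl}_m$ given by $[g]\mapsto g$. The coefficient of $[\omega]$ minus the coefficient of $[-\omega]$ equals the coefficient of $\omega$ in
$$\prod_{j=1}^q\Big(\sum_iy^{(j)}_i+\gamma\big(y^{(j)}\big)\Big).$$
This is zero by $(\dagger)$. Hence $\Phi_p(F^+)=\Phi_p(F^-)$ for all $p$.

For $C^\pm$, group the walks by the set of times at which they visit the apex. A set containing two consecutive times contributes nothing. For any other set, the segments between visits are arbitrary, independently chosen walks in $F^\pm$. The contribution is then a product of apex weights and values of the forms $\Phi_q(F^\pm)$. It is the same for both signs. ∎

### Proof of Theorem 4

Put $m=r+1$. Let $C$ be either of $C^\pm$, with node set $V$, label map $\sigma$ and alphabet $\Sigma$. Adjacent nodes of $C$ have different labels.

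**Construction.** The graph $\mathcal G$ has node set $\mathbb Z_3^V\times\Sigma$, and the node $(h,b)$ has label $b$. Let $\delta_v$ be the unit vector of $v\in V$. For each $g\in\mathbb Z_3^V$ and each edge $\{v,v'\}$ of $C$, join
$$(g+\delta_v,\ \sigma(v))\qquad\text{and}\qquad(g+\delta_{v'},\ \sigma(v')).$$
Thus each $g$ gives a copy of $C$. Write $\mathcal G^\pm$ for the two resulting graphs. Each has $3^{|V|}$ nodes of every label.

**Subgraphs.** The neighbors of $(h,b)$ are the nodes $(h-\delta_v+\delta_{v'},\sigma(v'))$, where $\sigma(v)=b$ and $v'$ is adjacent to $v$. They are distinct, because $\delta_{v'}-\delta_v$ determines $(v,v')$.

Consider a triangle of $\mathcal G$, traversed using the ordered edges $(v_i,v_i')$ of $C$, for $i\in\mathbb Z_3$. Then
$$\sigma(v_i')=\sigma(v_{i+1}),\qquad\sum_i\delta_{v_i}=\sum_i\delta_{v_i'} .$$
The three labels on the triangle are distinct, so both sums are indicator vectors of three-element sets. These sets are equal, and comparing labels gives $v_i'=v_{i+1}$. Hence every triangle lies in a single copy of $C$.

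It follows that the 1-hop subgraph of $(h,b)$ consists of the 1-hop subgraphs $C_v$ with $\sigma(v)=b$, glued at their centers. For $b=*$, it is $C$ itself.

For $b\ne*$, this labelled graph is the same for both signs. There are two cases.

- If $v$ is a branch node, then $C_v$ depends only on the label of $v$. Each label occurs equally often in $C^+$ and $C^-$.
- If $v$ is a middle node, then $C_v$ depends only on its label and the labels of its two branch neighbors. Since $m\ge2$, the identity and $\pm\omega$ have no common middle neighbor. So for each $i$, one middle node of label $i$ has branch labels $\{s,0\}$, one has $\{t,0\}$, and all the others have $\{0,0\}$.

The sizes of the subgraphs are as follows.

| Label of the center | Number of nodes |
|---|---|
| $0$ | $1+(2^{m+1}-2)(m+1)$ |
| $1,\dots,m$ | $1+3\cdot2^m$ |
| $s,t$ | $m+2$ |
| $*$ | $1+(m+2)2^m$ |

All are at most $(m+1)2^{m+1}=(r+2)2^{r+2}$.

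**Part a).** Use one-hot attributes and let $P\ge2m$. By Lemmas 4 and 1, some filter $H$ has $K(C^+,H)\ne K(C^-,H)$. With $\phi_1(v)=K(G_v,H)$, the readouts differ by
$$3^{|V|}\big(K(C^+,H)-K(C^-,H)\big)\ne0 .$$

**Part b).** We show by induction that $\phi_l$ is a function of the label alone, and that it is the same function on both graphs. This holds for $l=0$. Assume it for $l-1$.

For a label $b\ne*$, all nodes of label $b$ in both graphs have isomorphic attributed subgraphs. Their kernel values therefore agree.

For the label $*$, the subgraphs are $C^+$ and $C^-$. Let $(B,W)$ be a filter with $\operatorname{rank}W\le r$, and factor $W=W_1L$, where $L$ has $r$ rows. Then
$$K\big(C^\pm,(B,W)\big)=K\big(LC^\pm,(B,W_1)\big).$$
The attributes of $LC^\pm$ are a function of the labels with values in $\mathbb R^{m-1}$. By Lemma 4, the right-hand side does not depend on the sign.

So $u_l$ receives the same input at all nodes of a given label, which completes the induction. The two graphs have equal label counts, so their readouts agree. ∎

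## C. Proofs of the Corollaries

### Proof of Corollary 1

The upper bounds follow from Theorem 3. For the lower bounds, put $k=\lfloor\log N-\log\log N\rfloor$, so that $k2^k\le N$. Let
$$r=\min\{k-2,\ \lfloor P/2\rfloor-1\}.$$
If $r\ge1$, Theorem 4 gives $w(N,P)\ge r+1$. If $r<1$, the same inequality follows from $w(N,P)\ge1$. This proves the order of growth.

When $P\ge2\log N$, we have $r=k-2$. Then $w(N,P)\ge k-1>\log N-\log\log N-2$. ∎

### Proof of Corollary 2

Let $X=\mathbb C^d$ and $E=\mathbb C^{N\times N}\oplus\mathbb C^{N\times N}$. Let $x\in X$ act by left multiplication by $\sum_jx_jM_j$ on the first summand and by $\sum_jx_jM_j'$ on the second. Put $T=0$, $u=(I,I)$ and $\ell(Z,Z')=\operatorname{tr}Z-\operatorname{tr}Z'$.

By the trace criterion, this pair is live on $X$. By Lemma 3, it is live on a subspace of dimension at most $\lfloor\log(2N^2)\rfloor=r$. So the trace difference of some word in the $r$ linear combinations is a nonzero polynomial in $L$. This proves the first claim.

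For sharpness, let $N=2^k$ and $m=2k+1$. Take the standard anticommuting $N\times N$ matrices $\gamma_1,\dots,\gamma_m$ with $\gamma_i^2=I$, whose product is a nonzero scalar matrix. Compare the tuples $(\gamma_i)$ and $(-\gamma_i)$. The traces of $\gamma_1\cdots\gamma_m$ have opposite signs, so the orbit closures are disjoint.

Now take fewer than $m$ linear combinations. Words of even length agree on the two tuples. By $(\dagger)$, a word of odd length is a linear combination of products $\gamma_I$ with $|I|$ odd and $|I|<m$. Each such $\gamma_I$ anticommutes with $\gamma_j$ for $j\notin I$, so it has trace zero. Thus all traces agree, and the orbit closures meet. ∎
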